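# Greedy Lookahead Is Nearly Query-Optimal for Selecting Short Sequences without Degree Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of a sequence of $k$ out of $n$ items when the utility is a monotone submodular function of the edges that the sequence activates in a directed graph. The standard guarantees for this problem deteriorate with the degree of the graph. We determine, up to a factor $O(\log^2 k)$, what value queries can achieve when the degree is unrestricted and $n\ge 2^{k^{14}}$. Every randomized algorithm making $n^l$ queries has approximation ratio $O(l\log^2 k/k)$, even with unlimited computation, queries to arbitrary edge sets, an acyclic graph and a matroid rank function as the utility. Conversely, the item-based greedy algorithm with lookahead $2\le l\le k$ makes $O(kn^l)$ queries and has ratio at least $l/(25k)$ on every directed graph. The lower bound uses no complexity assumption.

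## Introduction

A playlist, a course plan or a list of recommended episodes contains a few items from a very large catalog, and its value depends on their order. Tschiatschek, Singla, and Krause (2017) model such preferences by a directed graph on the items and a submodular function on its edges. They consider two algorithms for choosing $k$ items. The edge-based algorithm OMEGA has approximation ratio $1-e^{-1/(2\Delta)}$ on directed acyclic graphs (DAGs), where $\Delta$ is the smaller of the maximum indegree and the maximum outdegree. The item-based algorithm GREEDY repeatedly appends the best block of at most $l$ items. It takes $O(kn^l)$ evaluations, and they show that no constant lookahead $l$ gives it a constant ratio.

If every item may interact with every other, the guarantee in terms of $\Delta$ vanishes as the catalog grows. It is then natural to ask whether some algorithm makes much better use of about $n^l$ evaluations than GREEDY does. For sufficiently large catalogs, we show that none does.

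**Overview of our approach.** We build a graph with many cliques of size $k$, and a matroid in which the edges among any $k$ items have rank only $O(kl\log^2k)$. We then raise the rank of one secret clique to $\Omega(k^2)$. Each query can test only a few candidates for that clique.

Balcan and Harvey (2018) showed how to control the ranks of many nearly disjoint sets independently. Our difficulty is that the algorithm may return *any* $k$ items, so we have to control every dense subgraph, at every scale. We take the items to be partial views of a long string. Two percolation arguments show that the maximal cliques of consistent views overlap little and that they account for all dense subgraphs of the relevant size.

Our contributions are the following:

- For $n\ge2^{k^{14}}$ and unrestricted degree, $n^l$ value queries give ratio $O(l\log^2k/k)$. In this regime, a constant ratio requires $n^{\Omega(k/\log^2k)}$ queries.
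- For $2\le l\le k$, GREEDY has ratio at least $l/(25k)$ on every directed graph. The lower bound is therefore tight up to $O(\log^2k)$ over the whole range of lookaheads.
- Large degrees are needed for the lower bound. On DAGs with $\Delta\le\log n$, ratio $\Omega(\sqrt{l/k})$ is achievable with $n^{O(l)}$ queries for $1\le l\le k$.

## Problem Statement

**Sequences and utilities.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $n$ items, possibly with self-cycles. A sequence $\sigma$ of distinct items activates the edges
$$\mathrm{edges}(\sigma)=\{(\sigma_i,\sigma_j)\in\mathcal E: i\le j\}.$$
Its utility is $f(\sigma)=h(\mathrm{edges}(\sigma))$, where $h:2^{\mathcal E}\to\mathbb R_{\ge0}$ is monotone and submodular. Given $2\le k\le n$, the problem is
$$\mathrm{OPT}=\max_{|\sigma|\le k}f(\sigma).\tag{P}$$
We write $\Delta=\min\{\Delta_{\rm in},\Delta_{\rm out}\}$ and $h(A\mid B)=h(A\cup B)-h(B)$. Logarithms have base two.

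Self-cycles are ignored when we call a graph a DAG. In a DAG, listing a set of items in topological order activates all edges among them. The *complete DAG* has an edge from each item to every later item in a fixed order.

**Query model.** An algorithm knows $\mathcal G$ and $k$, and may adaptively request $h(F)$ for any $F\subseteq\mathcal E$. The set $F$ need not come from a sequence. Only queries are counted. A randomized algorithm has ratio $\alpha$ if its expected utility is at least $\alpha\,\mathrm{OPT}$ on every instance.

**Remarks.** Our hard utilities are *matroid rank functions*: integer-valued monotone submodular functions with $h(\emptyset)=0$ and marginal values at most one. Modular utilities cannot give such a lower bound, because $|\mathcal E|+1$ queries determine them.

## Algorithms

We first give two guarantees against which the lower bound can be measured. All proofs are in the Appendix.

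### Appending Blocks of Items

GREEDY with lookahead $l$ (Tschiatschek, Singla, and Krause 2017) starts from the empty sequence. While $|\sigma|<k$, it appends a nonempty sequence of at most $\min\{l,k-|\sigma|\}$ unused items that maximizes the resulting utility. It makes at most $2kn^l$ queries.

**Theorem 1.** *For $2\le l\le k$, GREEDY has ratio at least $l/(25k)$ for (P) on every directed graph.*

### Guessing Neighborhoods

When $\Delta$ is small, one item identifies many others, and enumeration becomes more effective.

**Theorem 2.** *For $1\le l\le k$, there is a deterministic algorithm for (P) on DAGs that has ratio at least $\frac1{35}\sqrt{l/k}$ and makes $O(kn(2^\Delta n)^l)$ queries.*

## Lower Bound

Our main result is that, without a degree bound, Theorem 1 is close to the best possible. The result also covers algorithms that exceed the length limit.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $l\ge1$, $k'\ge k\ge2$ and $n\ge2^{k^{14}}$ be integers, and let $\mathcal G$ be the complete DAG on $n$ items. For every randomized algorithm that makes at most $n^l$ queries and returns a sequence $\sigma$ of at most $k'$ items, there is a matroid rank function $h$ such that*
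$$\mathrm{OPT}\ge k^2/8\qquad\text{and}\qquad\mathbb E f(\sigma)\le C\,k'\,l\log^2k.$$

Taking $k'=k$ and using $2kn^l\le n^{l+1}$ gives the tradeoff.

**Corollary 1.** *For $2\le l\le k$ and $n\ge2^{k^{14}}$, the best ratio achievable for (P) on arbitrary graphs with $n^{l+1}$ queries lies between $l/(25k)$ and $16C\,l\log^2k/k$.*

In particular, for any function $g$, an algorithm making $g(k)\,n^{O(1)}$ queries has worst-case ratio $O(\log^2k/k)$.

The rest of this section describes the construction. Set
$$M=k^3,\quad R=\lceil15\log k\rceil,\quad\rho=\frac1{64lR},\quad L=2\Big\lceil\frac{4\log M}{\rho}\Big\rceil,\quad\tau=\binom k2.$$
Thus $L=O(l\log^2k)$. If $L>(k-1)/2$, then $\tau\le Lk$, and Theorem 3 holds with $h(F)=\min\{|F|,\tau\}$. From now on we assume
$$L\le(k-1)/2,\tag{1}$$
which forces $k>10^4$.

### Constructing the Items

**Colors and networks.** We call the elements of $[k]$ *colors*. A *$t$-sample* contains each color independently with probability $t$.

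A *network* is a multigraph on at most $M$ nodes with two distinct terminals, in which each link is labeled by a set of at most two colors. A set $I\subseteq[k]$ *connects* the network if some path between the terminals has all its labels contained in $I$. The network is *reliable* if the union of $R$ independent $\rho$-samples fails to connect it with probability at most $k^{-3}$.

Let $N=k^{13}$ and $D=N/k^2$.

**Lemma 1.** *There are sets $I_1,\dots,I_N\subseteq[k]$ such that:*

- *(a) every color lies in at most $N/(32l)$ of them;*
- *(b) at most $D$ of them are empty;*
- *(c) every reliable network is connected by all but at most $D$ of them.*

Fix these sets. Color $i$ sees the positions $\Omega_i=\{\omega\in[N]:i\in I_\omega\}$. Write $\Omega_{ij}=\Omega_i\cap\Omega_j$, allowing $i=j$.

**Items.** Let $q$ be the largest power of two with $kq^{N/(32l)}\le n$. Since $k(2N)^{N/32}\le2^{k^{14}}\le n$, we have $q\ge N$. Fix distinct $a_1,\dots,a_N\in\mathbb F_q$. A function $u$ whose domain contains $\Omega_{ij}$ *passes check $ij$* if
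$$\sum_{\omega\in\Omega_{ij}}a_\omega^{\,s}\,u(\omega)=0\qquad\text{for }s=0,\dots,D-1,$$
where $0^0=1$. For every color $i$ and every $u:\Omega_i\to\mathbb F_q$ that passes all checks $ij$ with $j\in[k]$, we create an item $u$ of color $c(u)=i$. There are at most $n$ colored items. We add dummy items to reach $n$, and order all items arbitrarily to form the complete DAG.

**Clusters.** Two partial functions *disagree* at a position if both are defined there and their values differ. Two colored items are *consistent* if they disagree nowhere. Distinct consistent items have different colors. A *cluster* is a maximal set of pairwise consistent colored items. We also regard a cluster as the partial function obtained by combining its items.

A *codeword* is a function $x:[N]\to\mathbb F_q$ that passes all checks and vanishes wherever $I_\omega=\emptyset$. Its restrictions to $\Omega_1,\dots,\Omega_k$ form a cluster $K_x$ of size $k$.

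**Lemma 2.** *There are at least $n^{2l}$ codewords, and their clusters are distinct. Two colored items that disagree in at most $D$ positions are consistent. Two clusters that disagree in at most $D$ positions are equal.*

**Tokens.** An edge between consistent items $u,v$ of colors $i,j$ carries the *token* $(\{i,j\},u|_{\Omega_{ij}})$. This is symmetric in $u$ and $v$. Other edges carry no token. Let $\mathrm{tok}(F)$ be the set of tokens carried by $F\subseteq\mathcal E$. For a subset $T$ of a cluster, let $A(T)$ be the set of the $\binom{|T|}2$ distinct tokens on the edges inside $T$.

The next two lemmas are the core of the argument. The first says that clusters overlap little.

**Lemma 3.** *Any family of at most $M$ distinct clusters can be numbered $K_1,K_2,\dots$ so that, for every $b$:*

- *(a) at most $L+1$ items of $K_b$ lie in $K_1\cup\dots\cup K_{b-1}$;*
- *(b) for every $T\subseteq K_b$, at most $L|T|/2$ tokens of $A(T)$ lie in $A(K_1)\cup\dots\cup A(K_{b-1})$.*

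The second says that clusters account for all dense subgraphs. Call a cluster $K$ *heavy for $X$* if $|K\cap X|\ge4L$.

**Lemma 4.** *Let $H$ be a simple undirected graph on a set $X$ of at most $M$ colored items. Suppose that adjacent items are consistent, no item has two neighbors of the same color, and no edge lies inside a cluster that is heavy for $X$. Then $H$ has at most $7L|X|$ edges.*

### Constructing the Utilities

Let $\mathcal K$ be a family of clusters. A *selection* $\mathbf T$ from $\mathcal K$ consists of a possibly empty subset $T_K\subseteq K$ for each $K\in\mathcal K$. Write $|\mathbf T|=\sum_K|T_K|$ and $A(\mathbf T)=\bigcup_KA(T_K)$. Define
$$\psi(F,\mathbf T)=|\mathrm{tok}(F)\cup A(\mathbf T)|+\sum_{K\in\mathcal K}\left(L|T_K|-\binom{|T_K|}2\right),$$
$$h_{\mathcal K}(F)=\min\Big\{\tau,\ \min_{|\mathbf T|\le k^2}\psi(F,\mathbf T)\Big\}.$$
Informally, the edges among any $s$ items of a cluster in $\mathcal K$ are worth at most $Ls$. This adapts the matroids of Balcan and Harvey (2018), with a cap for every subset of a cluster.

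Let $h_\circ$ be the function obtained from the family of all clusters. For a codeword $x$, let $h_x$ be the function obtained by omitting only $K_x$.

**Lemma 5.** *These functions have the following properties.*

- *(a) Every $h_{\mathcal K}$ is a matroid rank function.*
- *(b) Under every $h_x$, we have $\mathrm{OPT}\ge k^2/8$.*
- *(c) Every sequence satisfies $h_\circ(\mathrm{edges}(\sigma))\le9L|\sigma|$.*
- *(d) For every $F\subseteq\mathcal E$, at most $k^2$ codewords $x$ have $h_x(F)\ne h_\circ(F)$.*

Theorem 3 follows by choosing $x$ at random.

## Related Work

**Sequence selection.** Mitrovic et al. (2018) gave degree-dependent guarantees for general directed graphs and hypergraphs. Our proof of Theorem 1 borrows their idea of charging edges that become unavailable to the greedy step responsible. Mitrovic et al. (2019) improved the ratio on general graphs to $1/(2\Delta+1)$. Using the hardness of densest $k$-subgraph (Manurangsi 2017), they also excluded polynomial-time approximation within $n^{1/(\log\log n)^c}$, for some constant $c$, under the exponential time hypothesis. Qian, Feng, and Tang (2018) studied an evolutionary algorithm for the problem. Theorem 3 applies to such algorithms too, since it counts only evaluations.

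**Query lower bounds.** For unordered sets and fixed $k$, Nemhauser and Wolsey (1978) showed that partial enumeration followed by greedy selection is optimal for its number of evaluations. Corollary 1 is a counterpart for sequences, up to logarithmic factors. Balcan and Harvey (2018) constructed matroids in which many prescribed sets can independently have high or low rank. The correction for overlaps and the truncation in our utilities come from their work. The additional requirement here is low rank for every small induced subgraph, which Lemmas 3 and 4 provide.

**Hardness in terms of the length.** Densest $k$-subgraph is the case $h(F)=|F|$ on a DAG. It has no fixed-parameter $k^{o(1)}$-factor approximation under Gap-ETH (Chalermsook et al. 2017), and no fixed-parameter $o(k)$-factor approximation under the Strongish Planted Clique Hypothesis (Manurangsi, Rubinstein, and Schramm 2021). These are conditional bounds on computation, whereas Theorem 3 is an unconditional bound on information.

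**Consistent views.** Graphs of consistent partial assignments go back to Feige et al. (1996). Closest to Lemma 4 is the agreement theorem of Dinur and Manurangsi (2018), which propagates consistency along short walks to obtain conditional $k^{1-o(1)}$ hardness for constraint satisfaction with $k$ variables. Our argument allows paths of any length and many items of one color. Exposing random colors in rounds, as in the proof of Lemma 3, is familiar from work on rainbow subgraphs (Tomon 2024).

## Conclusion

For graphs of unrestricted degree and $n\ge2^{k^{14}}$, greedy selection with lookahead $2\le l\le k$ is within a factor $O(\log^2k)$ of the best worst-case ratio achievable with its number of queries. A substantially better guarantee must use further structure, such as the degree bound used by OMEGA or by Theorem 2. We have not optimized the requirement on $n$. We leave open whether the logarithmic factors can be removed, and what the exact tradeoff is for small degrees.

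## Appendix: Proofs

In the first two proofs, $S^*$ and $E^*$ are the items and the active edges of an optimal sequence, and $E^*[Z]$ is the set of edges of $E^*$ with both endpoints in $Z$.

### Proof of Theorem 1

The first $t=\lfloor k/l\rfloor\ge k/(2l)$ iterations all have the full lookahead available. Let $U_j$ and $E_j$ be the selected items and active edges after iteration $j$. Put $g_j=h(E_j)-h(E_{j-1})$, so that $\sum_{j\le t}g_j\le h(E_t)$.

Let $j\le t$, and let $Z\subseteq S^*\setminus U_{j-1}$ have at most $l$ items. If $Z$ is nonempty, iteration $j$ could append it in the order of the optimal sequence. Hence
$$h(E^*[Z]\mid E_t)\le h(E^*[Z]\mid E_{j-1})\le g_j.\tag{2}$$

Partition $S^*$ into $r=\lceil k/\lfloor l/2\rfloor\rceil$ possibly empty groups of size at most $\lfloor l/2\rfloor$. Note that $2\le r\le4k/l$. Choose $j^*\le t$ with $g_{j^*}\le h(E_t)/t$. We cover $E^*$ as follows.

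- An edge with no endpoint in $U_{j^*-1}$ lies in the union of two groups with $U_{j^*-1}$ removed. This gives $\binom r2$ sets to which (2) applies with $j=j^*$.
- For any other edge, let $j<j^*$ be the first iteration that selects one of its endpoints. Split $S^*\cap(U_j\setminus U_{j-1})$ into two halves of size at most $\lceil l/2\rceil$. The edge lies in the union of one half and one group, with $U_{j-1}$ removed. This gives $2r$ sets for each $j$.

By monotonicity, submodularity and (2),
$$\mathrm{OPT}\le\Big(1+2r+\frac{r^2}{2t}\Big)h(E_t)\le\Big(1+\frac{8k}l+\frac{16k}l\Big)h(E_t)\le\frac{25k}l\,h(E_t).$$
Later iterations do not decrease the utility. ∎

### Proof of Theorem 2

By reversing edges and sequences, we may assume $\Delta=\Delta_{\rm in}$. Put $d=\sqrt{k/l}\ge1$ and $b=\lfloor k/2\rfloor\ge k/3$. We use the classical greedy algorithm, which has ratio $1-1/e$ for non-negative monotone submodular functions under a cardinality constraint (Nemhauser, Wolsey, and Fisher 1978).

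The algorithm returns the best of the following candidates, each in topological order.

1. Greedily choose at most $b$ edges to maximize $h$, and take their endpoints.
2. For every set $Z$ of at most $b$ items contained in the union of $l$ in-neighborhoods, greedily choose a set $Y$ of at most $b$ items to maximize the monotone submodular function $Y\mapsto h(\mathcal E\cap(Z\times Y))$. Take $Z\cup Y$.

There are at most $(2^\Delta n)^l$ choices of $Z$, which gives the query bound.

For the analysis, start with all items of $S^*$ unmarked. While some item of $S^*$ has more than $d$ unmarked in-neighbors in $S^*$, mark these in-neighbors and call them a block. This creates at most $k/d=dl$ blocks.

At most $dk$ edges of $E^*$ have an unmarked tail. They split into at most $4d$ sets of at most $b$ edges, each feasible in step 1.

For the remaining edges, arrange the blocks into at most $2d$ groups of at most $l$ blocks. Split the items of each group into three parts of size at most $b$, and split $S^*$ in the same way. The remaining edges are then covered by at most $18d$ sets $\mathcal E\cap(Z\times Y)$, each feasible in step 2.

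By subadditivity, one of these at most $22d$ edge sets has value at least $\mathrm{OPT}/(22d)$. The ratio is therefore at least $(1-1/e)/(22d)\ge1/(35d)$. ∎

### Proof of Lemma 1

Draw the sets $I_\omega$ independently, each as a union of $R$ independent $\rho$-samples. A given color lies in $I_\omega$ with probability at most $R\rho=1/(64l)$. By (1), $k\rho\ge48\log k$, so $I_\omega$ is empty with probability at most $k^{-3}$. It fails to connect a given reliable network with probability at most $k^{-3}$.

There are at most $k^2$ labels. Up to renaming nodes, adding isolated nodes and deleting repeated links, there are thus at most $M^22^{M^2k^2}=k^62^{k^8}$ networks.

By Hoeffding's inequality, the empirical frequency of any one of the above events exceeds its probability by more than $1/(2k^2)$ with probability at most $e^{-k^9/2}$. By a union bound, there is an outcome with no such deviation. It has the required properties, because $k^{-3}+1/(2k^2)\le k^{-2}$ and, by (1), $1/(2k^2)\le1/(64l)$. ∎

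### Proof of Lemma 2

Codewords are defined by at most $\big(\binom{k+1}2+1\big)D\le3N/4$ homogeneous linear equations. By the maximality of $q$, their number is at least
$$q^{N/4}\ge(2q)^{N/8}>(n/k)^{4l}\ge n^{2l}.$$
A codeword vanishes outside $\bigcup_i\Omega_i$, so its cluster determines it.

The difference of two items of colors $i$ and $j$ passes check $ij$. Any $D$ or fewer columns of the Vandermonde matrix $(a_\omega^s)_{0\le s<D}$ are linearly independent. Hence, if the difference has at most $D$ nonzero entries on $\Omega_{ij}$, it has none.

If two clusters disagree in at most $D$ positions, so does every pair of their items. Their union is then pairwise consistent, and they are equal by maximality. ∎

### Proof of Lemma 3

For a graph $S$ on $[k]$, let
$$\mathrm{den}\,S=\max_{\emptyset\ne Z\subseteq[k]}e_S(Z)/|Z|,$$
where $e_S(Z)$ counts the edges inside $Z$. This quantity is subadditive under unions of graphs. Put $\lambda=4/\rho$.

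*Samples hit dense graphs.* If $\mathrm{den}\,S>\lambda$, then a $\rho$-sample contains both ends of some edge with probability at least $1/2$. To see this, take a densest subgraph. Its minimum degree exceeds $\lambda$. A $\rho$-sample stochastically dominates the union of two independent $(\rho/2)$-samples. The first contains a vertex of the subgraph with probability at least $1-e^{-2}$. Given such a vertex, the second contains one of its neighbors with probability at least $1-e^{-2}$. The product exceeds $1/2$.

*Some cluster shares little.* Say that two distinct clusters *share* a pair $\{i,j\}$ of distinct colors if both are defined and equal throughout $\Omega_{ij}$. For a family $W$, let $S(K,W)$ be the graph of pairs that $K$ shares with some member of $W\setminus\{K\}$. We claim that every nonempty family $W$ of at most $M$ clusters contains a cluster $K$ with
$$\mathrm{den}\,S(K,W)\le\lambda\log|W|.\tag{3}$$

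Let $W$ be a smallest counterexample. Then $|W|\ge2$. Every nonempty $B\subseteq W$ with $|B|\le|W|/2$ contains a cluster $K$ with $\mathrm{den}\,S(K,B)\le\lambda\log|W|-\lambda$. By subadditivity, this cluster satisfies
$$\mathrm{den}\,S(K,W\setminus B)>\lambda.\tag{4}$$

Form a network on $W$ with a link labeled $\{i,j\}$ between any two clusters that share $\{i,j\}$. Choose any two distinct terminals. Expose $R$ independent $\rho$-samples one at a time, and call a link open once its label is contained in the union of the exposed samples.

Suppose the open links currently form $z$ components. At least $z-1$ of them have at most $|W|/2$ nodes. By (4), each of these acquires an open link to another component in the next round with probability at least $1/2$. The number of components falls by at least half the number that acquire such a link. Thus $\mathbb E[z-1]$ shrinks by a factor $3/4$ in each round. After $R$ rounds,
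$$\Pr[z>1]\le M(3/4)^R\le k^{-3},$$
so the network is reliable.

Whenever $I_\omega$ connects the network, the clusters along the connecting path are all defined and equal at $\omega$. By Lemma 1(c), the terminals disagree in at most $D$ positions. This contradicts Lemma 2 and proves (3).

*Numbering the clusters.* Place a cluster satisfying (3) last, remove it, and repeat. Each graph $S_b=S(K_b,\{K_1,\dots,K_{b-1}\})$ then has $\mathrm{den}\,S_b\le\lambda\log M\le L/2$.

If an item of color $i$ belongs to $K_b$ and to an earlier cluster, then every pair containing $i$ is an edge of $S_b$. The colors of $s$ such items therefore form a complete subgraph, so $(s-1)/2\le L/2$. This proves (a).

A token of $A(T)$ that occurs in an earlier cluster gives an edge of $S_b$ among the colors of $T$. Distinct tokens of $A(T)$ give distinct edges. This proves (b). ∎

### Proof of Lemma 4

For $J\subseteq[k]$, call an item *present* if its color is in $J$, and let $H[J]$ be the subgraph induced by the present items. Define
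$$\Phi(J)=\sum_{v\text{ present}}\log\big|\text{component of }v\text{ in }H[J]\big|.$$
Adding a color decreases no term, and new terms are non-negative.

Let $\varphi(t)=\mathbb E\,\Phi(J)$ for a $t$-sample $J$. Then $\varphi(\rho/2)\ge0$ and $\varphi(\rho)\le\rho|X|\log M$. By the mean value theorem, some $t\in[\rho/2,\rho]$ satisfies
$$\sum_{i\in[k]}\mathbb E\big[\Phi(J\cup\{i\})-\Phi(J\setminus\{i\})\big]=\varphi'(t)\le2|X|\log M.\tag{5}$$
The equality holds because the expectation is multilinear in the inclusion probabilities. From now on, $J$ is a $t$-sample.

*Most present neighbors are already connected.* Let $y\in X$ have color $i$, and let $P_y$ be its set of present neighbors. None of them has color $i$. Partition $P_y$ into classes according to the components of $H[J\setminus\{i\}]$. Let $o_y$ be $|P_y|$ minus the size of a largest class, with $o_y=0$ if $P_y$ is empty.

Adding color $i$ merges these components through $y$, so all but a largest component at least double in size. Hence at least $o_y$ members of $P_y$ have their term in $\Phi$ increased by at least one. Different items of color $i$ have disjoint neighborhoods, so these increases add up. Summing over colors and using (5) gives
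$$\sum_{y\in X}\mathbb E\,o_y\le2|X|\log M.\tag{6}$$

*Most neighbors are good.* For a neighbor $v$ of $y$, let $B_{y,v}$ be the event that the component of $v$ in
$$H\big[(J\setminus\{c(y)\})\cup\{c(v)\}\big]$$
contains more than half of $P_y\setminus\{v\}$. Since $v$ is the only neighbor of $y$ with its color, this event is independent of whether $v$ is present.

The event fails for at most $2o_y+1$ present neighbors. This is immediate if $|P_y|\le2o_y+1$. Otherwise, the event holds for every member of a largest class. Taking expectations and using (6),
$$t\sum_{y\in X}\ \sum_{v\sim y}\Pr[B_{y,v}\text{ fails}]\le5|X|\log M.$$
Call $v$ *good for $y$* if $\Pr[B_{y,v}\text{ fails}]\le1/8$. The number of ordered adjacent pairs $(y,v)$ with $v$ not good for $y$ is at most
$$40|X|\log M/t\le80|X|\log M/\rho\le10L|X|.\tag{7}$$

*Good neighbors are consistent.* Let $v\ne v'$ be good for $y$. With probability at least $1-1/4-2\rho\ge1/2$, both $B_{y,v}$ and $B_{y,v'}$ hold and neither $v$ nor $v'$ is present. In that case, the two components each contain more than half of the same set $P_y$, so they intersect. Thus $v$ and $v'$ are connected in $H[J\cup\{c(v),c(v')\}]$.

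Make $H$ a network with terminals $v,v'$ by labeling each edge $\{u,w\}$ with
$$\{c(u),c(w)\}\setminus\{c(v),c(v')\}.$$
A $t$-sample, and hence a $\rho$-sample, connects this network with probability at least $1/2$. Since $2^{-R}\le k^{-3}$, it is reliable.

Suppose that $I_\omega$ connects the network and that $v,v'$ are both defined at $\omega$. Then every item on the connecting path is defined at $\omega$. Consecutive items are consistent, so $v(\omega)=v'(\omega)$. By Lemma 1(c), $v$ and $v'$ disagree in at most $D$ positions. By Lemma 2, they are consistent.

*Counting edges.* It follows that $y$ and all its good neighbors lie in one cluster. If $y$ has a good neighbor, this cluster contains an edge of $H$ and so is not heavy for $X$. Hence $y$ has fewer than $4L$ good neighbors. Together with (7), this shows that twice the number of edges is at most $14L|X|$. ∎

### Proof of Lemma 5

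By Lemma 3(b), every selection with at most $M$ nonempty parts satisfies
$$\sum_K\binom{|T_K|}2-\frac L2|\mathbf T|\ \le\ |A(\mathbf T)|\ \le\ \sum_K\binom{|T_K|}2.\tag{8}$$
In particular, for $|\mathbf T|\le k^2$,
$$\frac L2|\mathbf T|\ \le\ \psi(F,\mathbf T)\ \le\ |\mathrm{tok}(F)\setminus A(\mathbf T)|+L|\mathbf T|.\tag{9}$$

**(a)** Each function $\psi(\cdot,\mathbf T)$ is integer-valued and monotone with increments at most one. The same therefore holds for $h_{\mathcal K}$. The empty selection and (9) give $h_{\mathcal K}(\emptyset)=0$.

For submodularity, take unions and intersections of selections part by part. We claim that
$$\psi(F\cup F',\mathbf T\cup\mathbf T')+\psi(F\cap F',\mathbf T\cap\mathbf T')\le\psi(F,\mathbf T)+\psi(F',\mathbf T').\tag{10}$$
Put $Y=\mathrm{tok}(F)\cup A(\mathbf T)$, $Y'=\mathrm{tok}(F')\cup A(\mathbf T')$ and $\xi=\sum_K|T_K\setminus T'_K|\,|T'_K\setminus T_K|$. The two token counts on the left of (10) are at most $|Y\cup Y'|+\xi$ and $|Y\cap Y'|$. Their sum is at most $|Y|+|Y'|+\xi$. The terms involving $L$ have the same sum on both sides. The subtracted binomial coefficients sum to exactly $\xi$ more on the left than on the right. This proves (10).

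If $h_{\mathcal K}(F)=\tau$ or $h_{\mathcal K}(F')=\tau$, the submodular inequality for $F,F'$ follows from monotonicity and $h_{\mathcal K}\le\tau$. Otherwise, take minimizing selections $\mathbf T$ and $\mathbf T'$. By (9) and $L\ge2$, each has size less than $\tau$. Their union and intersection thus have size at most $k^2$, and (10) gives the submodular inequality.

**(b)** List $K_x$ in topological order, and let $F$ be the activated edges. Then $\mathrm{tok}(F)=A(K_x)$. Consider any selection $\mathbf T$ of size at most $k^2$ from the other clusters. Apply (8) to $\mathbf T$ together with the additional part $K_x$, which gives at most $k^2+1\le M$ nonempty parts. We obtain
$$\psi(F,\mathbf T)\ge\tau-\frac{Lk}2+\frac L2|\mathbf T|\ge\frac\tau2,$$
where the last step uses (1). Hence $h_x(F)\ge\tau/2\ge k^2/8$.

**(c)** Let $X$ be the set of colored items in $\sigma$, and let $F=\mathrm{edges}(\sigma)$. If $|X|>k^2/2$, the claim follows from $h_\circ\le\tau$. Assume that $|X|\le k^2/2$.

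Take any family of at most $M$ clusters that are heavy for $X$, numbered as in Lemma 3. Since $L+1\le2L$, at least half of each set $K\cap X$ lies outside the earlier clusters. Hence
$$\sum_K|K\cap X|\le2|X|\le k^2$$
over this family. In particular, the family cannot have $M$ members. There are thus fewer than $M$ heavy clusters in total, and the bound applies to all of them together.

Select $T_K=K\cap X$ for each heavy cluster and $T_K=\emptyset$ otherwise. Then $|\mathbf T|\le2|X|\le k^2$. For each token in $\mathrm{tok}(F)\setminus A(\mathbf T)$, keep one edge of $F$ that carries it. Let $H$ be the resulting undirected graph on $X$.

Adjacent items of $H$ are consistent, and no edge of $H$ lies inside a heavy cluster. Two edges joining an item to consistent items of the same color carry the same token, so at most one of them is kept. Lemma 4 therefore gives $|\mathrm{tok}(F)\setminus A(\mathbf T)|\le7L|X|$. By (9), $h_\circ(F)\le9L|X|$.

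**(d)** Omitting a cluster removes selections from the minimum, so $h_\circ\le h_x\le\tau$. If $h_\circ(F)=\tau$, then $h_x(F)=h_\circ(F)$ for every $x$. Otherwise, fix a minimizing selection for $h_\circ(F)$. It has at most $k^2$ nonempty parts. Whenever its part in $K_x$ is empty, it is also available for $h_x$, and so $h_x(F)=h_\circ(F)$. By Lemma 2, distinct codewords have distinct clusters, which leaves at most $k^2$ exceptions. ∎

### Proof of Theorem 3

We have already handled the case in which (1) fails. Assume (1), fix the algorithm's random choices, and run it on $h_\circ$. Consider its at most $n^l$ queries, together with the set of edges activated by its output.

Choose a codeword $x$ uniformly at random. By Lemmas 2 and 5(d), the probability that $h_x$ differs from $h_\circ$ on one of these sets is at most $k^2(n^l+1)/n^{2l}$.

If there is no difference, the algorithm makes the same queries on $h_x$ and returns the same sequence. By Lemma 5(c), that sequence has utility at most $9Lk'$ under $h_x$. In every case its utility is at most $\tau$. The expected utility over $x$ is therefore at most
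$$9Lk'+\tau\,\frac{k^2(n^l+1)}{n^{2l}}\le9Lk'+\frac{k^4}{n^l}\le10Lk'.$$

Averaging over the algorithm's random choices shows that some fixed codeword $x$ gives expected utility at most $10Lk'=O(k'l\log^2k)$. By Lemma 5(a) and (b), $h_x$ is a matroid rank function with $\mathrm{OPT}\ge k^2/8$. ∎
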